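# The Optimal Rates of Norm Rescaling for Margin Maximization in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Min and Wu showed that gradient steps combined with norm rescaling maximize the margin of a linear classifier exponentially fast. We determine the rates this technique can achieve on homogeneous neural networks. When the network is smooth at a regular maximizer, a fixed cyclic schedule converges locally at the rate $e^{-\Omega(\sqrt t)}$, at any depth. This is optimal for moderate steps of finite precision, already for one linear neuron. When the maximizer lies on a ReLU kink, the acceleration disappears. For two-layer ReLU networks on random high-dimensional data, the best possible errors after $T$ moderate steps are $\Theta(1/T)$ in direction and $\Theta(1/T^2)$ in margin, even if step sizes and radii are chosen with knowledge of the solution. On a two-point dataset, a $1/t$ barrier holds at every depth and for arbitrary step sizes. Finally, one extrapolation per cycle removes the barrier and restores the rate $e^{-\Omega(\sqrt t)}$ at every regular maximizer of a ReLU network.

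## 1 Introduction

An over-parameterized classifier can fit its training data in many ways, and the optimizer selects one of them. With exponentially-tailed losses, gradient methods favor a large normalized margin. This holds for linear models (Soudry et al., 2018) and for homogeneous networks (Lyu and Li, 2020; Ji and Telgarsky, 2020). The bias is useful only if it appears within a reasonable training time.

For linear models, the margin gap is $O(1/\log t)$ under gradient descent (GD) and $O(1/t)$ under normalized gradient descent (NGD; Ji and Telgarsky, 2021). Wang, Min and Wu (2024) reached $e^{-\Omega(t)}$ with Progressive Rescaling Gradient Descent (PRGD), which alternates NGD steps with increases of the norm. Their theorem covers linear models whose support vectors span the data. They reported gains on a deep network and proposed modern models as the next application. This raises the question:

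*How fast can gradient steps and norm rescaling maximize the margin of a neural network?*

**Our Contributions.** We study all methods built from these two operations. They include GD with any step sizes, NGD, PRGD and weight decay.

- **Smooth maximizers.** An explicit schedule with two scalar hyperparameters achieves $e^{-\Omega(\sqrt t)}$ at any depth (Theorem 6.2). A matching lower bound holds for a single linear neuron (Theorem 6.3).
- **ReLU kinks.** For two-layer networks, we prove lower bounds of $1/T$ in direction and $1/T^2$ in margin (Theorem 6.4). Their hypothesis holds with high probability on random high-dimensional data, where both rates are attained (Theorem 6.1). A barrier of order $1/t$ persists at every depth, with no restriction on the steps (Theorem 6.5).
- **Passing the barrier.** One extrapolation per cycle gives $e^{-\Omega(\sqrt t)}$ at every regular maximizer, with or without kinks (Theorem 6.2).

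| Setting | Error of direction | Error of margin | Source |
|---|---|---|---|
| Linear model | $e^{-\Omega(T)}$ | $e^{-\Omega(T)}$ | Wang et al. (2024) |
| Smooth maximizer, worst case | $e^{-\Theta(\sqrt T)}$ | $e^{-\Theta(\sqrt T)}$ | Thms. 6.2, 6.3 |
| Two-layer ReLU, random data | $\Theta(1/T)$ | $\Theta(1/T^2)$ | Thms. 6.1, 6.4 |
| ReLU, with extrapolation | $e^{-\Omega(\sqrt T)}$ | $e^{-\Omega(\sqrt T)}$ | Thm. 6.2 |

*Table 1. Errors after $T$ gradient steps. Our upper bounds are local. Our lower bounds allow the trajectory to go anywhere, under the conditions on steps and initialization in Section 6.2.*

## 2 Related Work

**Margin Maximization in Networks.** Lyu and Li (2020) and Ji and Telgarsky (2020) proved convergence of gradient flow to KKT directions. Schechtman and Schreuder (2025) characterized the limit points of discrete subgradient descent. Smorodinsky et al. (2026) studied the convergence rate of plain GD on a small ReLU network. We know of no earlier lower bound for networks that covers adaptive step sizes and radii.

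Our random-data example uses a dual certificate of the kind found in Chizat and Bach (2020) and Pilanci and Ergen (2020). Its nearly orthogonal regime is that of Frei et al. (2023) and Kou et al. (2023).

**Conservation Laws.** Gradient flow conserves the difference between the squared incoming and outgoing norms of a neuron (Du et al., 2018). Finite steps are known to break such laws (Kunin et al., 2021). We turn this discretization error into lower bounds on the number of steps.

**Fast Nonsmooth Optimization.** Our upper bounds combine several existing ideas:

- geometric step decay (Goffin, 1977);
- active manifolds (Lewis, 2002), and the projection of iterates onto them (Davis et al., 2025);
- occasional long steps (Oymak, 2021; Davis et al., 2024);
- extrapolation along a ravine (Gelfand and Tsetlin, 1961).

The closest result is that of Davis and Jiang (2022). Under a similar regularity condition, their Goldstein-type method with a line search needs $O(\log^3(1/\epsilon))$ oracle calls. Our schedules are fixed in advance and need $O(\log^2(1/\epsilon))$ steps. Superlinear bundle methods exist under other assumptions (Lewis and Wylie, 2019; Charisopoulos and Davis, 2022; Gebken and Ulbrich, 2026). They store many derivatives and solve subproblems, so they lie outside the class studied here.

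## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathsf N(\theta)=\theta/\|\theta\|$, and $\sigma(z)=\max\{z,0\}$. The positive constants $c,C$ may change from line to line.

**Problem Setup.** The samples $(x_i,y_i)$, $i\in[n]$, satisfy $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i=\pm1$. For a network $\Phi$, put $q_i(\theta)=y_i\Phi(\theta;x_i)$. The loss and the margin of a unit vector $u$ are
$$\mathcal L(\theta)=\frac1n\sum_i e^{-q_i(\theta)},\qquad \gamma(u)=\min_i q_i(u).$$
The samples attaining the minimum are the *support samples* of $u$.

**Assumption 3.1 (Homogeneous network).** Each $q_i$ is continuous and has finitely many *pieces*, which are positively $L$-homogeneous functions, smooth away from $0$. At each $\theta\ne0$, backpropagation selects a piece that agrees with $q_i$ at $\theta$ and returns its gradient, denoted $\nabla q_i(\theta)$. The selection depends only on $\mathsf N(\theta)$.

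This covers bias-free ReLU networks of depth $L$, with the usual convention $\sigma'(0)=0$. A piece is obtained by fixing every gate to $0$ or $1$.

**Definition 3.2 (Rescaled gradient method).** A *rescaled gradient method* (RGM) iterates
$$\theta_{t+1}=R_{t+1}\,\mathsf N\Big(\theta_t-\eta_t\frac{\nabla\mathcal L(\theta_t)}{\mathcal L(\theta_t)}\Big).$$
The step sizes $\eta_t\ge0$ and radii $R_t>0$ may depend on the data, the solution and the past iterates.

Set $u_t=\mathsf N(\theta_t)$, $\alpha_t=\eta_t\|\theta_t\|^{L-2}$ and $\beta_t=\|\theta_t\|^L$. By homogeneity,
$$u_{t+1}=\mathsf N(u_t+\alpha_tG_t),\qquad G_t=\sum_ip_i\nabla q_i(u_t),\qquad p_i=\frac{e^{-\beta_tq_i(u_t)}}{\sum_ke^{-\beta_tq_k(u_t)}}.\tag{1}$$
We therefore describe a step by the pair $(\alpha,\beta)$. For two-layer networks, $\alpha_t=\eta_t$.

Steps are *moderate* if $\alpha_t\le1/2$. They have *precision* $\delta\in(0,1/2]$ if a requested size $\alpha$ may be executed as any number in $[(1-\delta)\alpha,\alpha]$.

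## 4 Motivations and the Algorithm

In the variables of (1), progressive rescaling is the following routine, with a small parameter $\tau$.

> $\mathrm{Cool}(s,s')$: take the steps $\alpha_j=s(1-\tau)^j$, $\beta_j=1/\alpha_j$, for all $j\ge0$ with $\alpha_j>s'$.

For a linear model, this is NGD with $\eta=1$ and geometrically growing radii.

To see what changes for networks, consider $\Phi=\sum_ja_j\sigma(\langle w_j,x\rangle)$. Before rescaling, a step acts on neuron $j$ by
$$w_j^+=w_j+\alpha a_jg_j,\qquad a_j^+=a_j+\alpha\langle g_j,w_j\rangle,\qquad g_j=\sum_ip_is_{ij}y_ix_i,\tag{2}$$
where $s_{ij}\in\{0,1\}$ are its gates. A linear neuron obeys (2) with all gates equal to $1$.

Define the *imbalance* of a neuron as $b=1-a^2/\|w\|^2$. Rescaling does not change it. It vanishes for every nonzero neuron of a maximizer, because $(w,a)\mapsto(\rho w,a/\rho)$ preserves the outputs for $\rho>0$.

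**Lemma 4.1 (Rotation creates imbalance).** Suppose $w\ne0$, $b\ge0$ and $\alpha\le1/2$. Let $\varphi$ be the angle between $w$ and $w^+$, and let $g^\perp$ be the component of $g$ orthogonal to $w$. Then $\varphi\le\pi/6$ and
$$b^+\ge e^{-3\alpha}b+\sin^2\varphi.$$
If also $b\le3/4$, then $\sin\varphi\ge\alpha\|g^\perp\|/3$.

*The Inefficiency of Cooling Alone.* The steps of $\mathrm{Cool}$ are summable, so they cannot remove an initial imbalance. A fast method needs long steps along which the neurons hardly rotate. Two toy datasets show what such steps cost.

**Dataset 1.** The six vectors $y_ix_i\in\mathbb R^3$ are $\frac12(1,1,\pm1)$, each taken twice, and $\frac12(1,-1,\pm1)$.

This adds one coordinate to the toy problem of Wang et al. (2024). Here the gradient can align with a nearly optimal neuron, but only at a large norm. A long step at that norm magnifies the error in the third coordinate, and many short steps are needed to compensate.

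**Dataset 2.** There are two linearly independent inputs in $\mathbb R^d$, $d\ge3$, with $\langle x_1,x_2\rangle>0$, $y_1=1$ and $y_2=-1$.

Here the optimality conditions of a ReLU network require a gate strictly between $0$ and $1$. Backpropagation never returns such a gate, so the gradient never aligns with the weights. An average of gradients from both sides of the kink can align with them. This motivates Option II below.

> **Algorithm 1: Cyclic PRGD**
>
> **Input:** a starting direction and $\tau,\epsilon_0\in(0,1)$.
>
> For $k=0,1,\dots$, set $\epsilon=\epsilon_k=\epsilon_0(1-\tau^2)^k$ and run one cycle of the chosen option.
>
> **Option I (long step).**
> 1. Run $\mathrm{Cool}(\epsilon^{3/4},\epsilon^2)$.
> 2. Take $\lceil\tau^{-2}\log(1/\epsilon)\rceil$ steps with $(\alpha,\beta)=(\tau\epsilon^2,\epsilon^{-2})$.
> 3. Take one step with $(\alpha,\beta)=(\tau,\epsilon^{-2})$.
>
> **Option II (extrapolation).**
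> 1. Run $\mathrm{Cool}(\epsilon^{3/4},\epsilon^4)$ and call the result $u$.
> 2. Run $\mathrm{Cool}(\epsilon^2,\epsilon^4)$ and call the result $u'$.
> 3. Move to $\mathsf N\big(u+\tau^2\epsilon^{-2}(u'-u)\big)$.

Option I is an RGM. Option II leaves that class once per cycle and stores one extra vector.

## 5 Kink and Velocity Analysis

Fix a unit vector $u^\star$ with $\gamma^\star:=\gamma(u^\star)>0$. A piece is *adjacent* to $u^\star$ if it is selected somewhere in every neighborhood of $u^\star$. For ReLU networks, the gates of an adjacent piece are *admissible*: they equal $1$ at positive preactivations of $u^\star$, $0$ at negative ones, and $0$ or $1$ at zero ones.

**Definition 5.1.** The direction $u^\star$ is:

- *smooth* if each support sample has exactly one adjacent piece;
- *kinked* if $\sum_ip_i\nabla\tilde q_i(u^\star)\notin\mathbb Ru^\star$ for every probability vector $p$ and every choice of one adjacent piece $\tilde q_i$ per sample;
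- *pinned*, for a two-layer ReLU network, if $|a_j^\star|=\|w_j^\star\|$ for all $j$, and no probability vector and admissible gates give $g_j\in\mathbb Rw_j^\star$ for all nonzero neurons simultaneously.

By (2), a pinned direction is kinked.

**Definition 5.2 (Regular maximizer).** The direction $u^\star$ is *regular* if it lies on a smooth submanifold $M$ of the sphere, with nearest-point projection $\pi$, such that the following hold near $u^\star$ for some $\mu>0$.

- **(R1)** All adjacent pieces of all support samples coincide on $M$.
- **(R2)** $\gamma(u)\le\gamma(\pi(u))-\mu\operatorname{dist}(u,M)$.
- **(R3)** $\gamma(y)\le\gamma^\star-\mu\operatorname{dist}(y,M^\star)^2$ for $y\in M$, where $M^\star=\{y\in M:\gamma(y)=\gamma^\star\}$.

These are the usual conditions of strict complementarity and quadratic growth. They allow non-isolated maximizers, such as those created by duplicate neurons. In the setting of Wang et al. (2024), restricted to the span of the data, $M$ is a single point.

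**Proposition 5.3 (Where the conditions hold).**

1. Consider a deep linear network on linearly separable data. Suppose the linear max-margin vector is a combination of all the signed support vectors with positive coefficients. Then every global maximizer is smooth and regular.
2. On Dataset 2, for a fully connected ReLU network of any depth $L\ge2$ and any widths, every direction with positive margin is kinked.
3. Consider a two-layer ReLU network on linearly independent inputs. Suppose $|a_j^\star|=\|w_j^\star\|$ and $w_j^\star=a_j^\star\sum_i\lambda_i\bar s_{ij}y_ix_i$ for all $j$, with $\lambda_i\ge0$ and $\bar s_{ij}\in\partial\sigma(\langle w_j^\star,x_i\rangle)$. If every nonzero neuron $j$ has a sample $k$ with $\lambda_k>0$ and $0<\bar s_{kj}<1$, then $u^\star$ is pinned.
4. Let the inputs be independent and uniform on the unit sphere, with $d\ge2400n^2\log n$ and $n/2$ fixed labels of each sign. With probability at least $1-1/n-2^{1-n/2}$, the following holds for two-layer ReLU networks of every width at least two. All global maximizers are pinned, and those without a zero neuron are regular.

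The hypothesis of part 1 holds for Dataset 1 and for almost every separable dataset (Soudry et al., 2018).

Near a regular maximizer, we describe a direction $u$ by
$$y=\pi(u),\qquad r=\|u-y\|,\qquad E=\sqrt{\gamma^\star-\gamma(y)}.$$
Let $V=G-\langle G,u\rangle u$ be the spherical part of the update in (1). The centripetal velocity of Wang et al. (2024) corresponds to the decrease of $r$. For networks, $E$ must decrease as well.

**Theorem 5.4 (Velocity analysis).** Let $u^\star$ be regular. There are $c,C>0$, $K\ge1$ and a neighborhood of $u^\star$ in which the following holds. Take a step with $\alpha\le c$ and $\beta\ge1$, executed with precision $1/2$. Put $\Delta=\alpha(r+1/\beta)+\alpha^2\|V\|^2$. Then, for some $\alpha'\in[\alpha/4,\alpha]$,
$$\|y^+-y-\alpha'\nabla_M\gamma(y)\|\le C\Delta,\qquad E^+\le(1-c\alpha)E+C\Delta.\tag{3}$$
If $\beta=1/\alpha$, then also
$$r\le K\alpha\ \Rightarrow\ r^+\le(1-c)K\alpha,\qquad r>K\alpha\ \Rightarrow\ r^+\le r-c\alpha.\tag{4}$$

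## 6 Convergence Analysis

### 6.1 Fast Margin Maximization

Let $u^\star$ be regular. There are a neighborhood $U$ of $u^\star$ and $\tau_0>0$ such that the next two theorems hold for every $\tau\le\tau_0$ and all $\epsilon_0$ small enough in terms of $\tau$. Both remain true with precision $1/2$.

**Theorem 6.1 (Polynomial schedule).** Start from any $u_0\in U$ and use $\beta_t=1/\alpha_t=\epsilon_0^{-1}+\tau t$. Then $u_t$ converges to a local maximizer $u_\infty$ with margin $\gamma^\star$, and
$$\|u_t-u_\infty\|=O(1/t).$$
Running $\mathrm{Cool}(\alpha_T,\alpha_T^2)$ from $u_T$ takes $O(\log T)$ further steps and leaves a margin gap of $O(1/T^2)$.

**Theorem 6.2 (Cyclic PRGD, Main Result).** Consider the following two phases.

- *Warm-up:* run the schedule of Theorem 6.1 for any sufficiently large number of steps.
- *Acceleration:* run Algorithm 1 with Option II. If $u^\star$ is smooth, Option I may be used instead.

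Then the directions converge to a local maximizer $u_\infty$ with margin $\gamma^\star$. Counting every gradient step,
$$\|u_t-u_\infty\|=e^{-\Omega(\sqrt t)},\qquad \gamma^\star-\gamma(u_t)=e^{-\Omega(\sqrt t)}.$$

In each cycle, cooling brings the iterate close to $M$. The second stage produces a direction that approximates $\nabla_M\gamma$. The third stage follows it and reduces $E$ by a constant factor. Cycle $k$ costs $O(k+1)$ steps, which gives the square root.

### 6.2 Inefficiency of Rescaled Gradient Methods

**Theorem 6.3 (Smooth lower bound).** Train $\Phi=a\langle w,x\rangle$ on Dataset 1, starting with $|a|\le\|w\|$ and $w_3\ne0$. The maximizers are $\pm u^\star=\pm(e_1,1)/\sqrt2$. Every RGM with moderate steps of precision $\delta$ has an execution in which, for all $T\ge1$,
$$\min\big\{\operatorname{dist}(u_T,\{\pm u^\star\}),\ \gamma^\star-\gamma(u_T)\big\}\ge\exp\big(-C\sqrt{T\log(3/\delta)}\big).$$
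The constant $C$ depends only on $u_0$.

The next two theorems need no limit on precision. They also hold when the weights $p$ in (1) are arbitrary probability vectors. They therefore cover the logistic loss and every choice of mini-batches.

**Theorem 6.4 (ReLU barrier, Main Result).** Let $S$ be a compact set of pinned directions of a two-layer ReLU network. Suppose $|a_j|<\|w_j\|$ for all $j$ at initialization. There is $c>0$ such that every RGM with moderate steps satisfies
$$\operatorname{dist}(u_T,S)\ge c/T\qquad\text{for all }T\ge1.$$
If $S$ is the set of global maximizers and $\gamma^\star$ is the maximum margin, then also
$$\gamma^\star-\gamma(u_T)\ge c/T^2\qquad\text{for all }T\ge1.$$

The constant does not depend on the method, so tuning the method for a known horizon does not help. The initial condition holds with high probability for wide networks under the usual fan-in scaling in high dimension. By Proposition 5.3(4) and Theorem 6.1, both exponents are exact on random data.

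**Theorem 6.5 (Barrier at every depth).** Consider a fully connected ReLU network with first layer $W_1$. Let $v$ be a unit vector orthogonal to all inputs, with $W_1v\ne0$ at initialization. Let $u^\star$ be kinked, with $W_1^\star v=0$. There is $c>0$ such that every RGM, with arbitrary step sizes, satisfies
$$\limsup_{t\to\infty}\ t\,\|u_t-u^\star\|\ge c.$$

Every KKT direction satisfies $W_1^\star v=0$, since the rows of its first layer are combinations of the inputs. Now apply Proposition 5.3(2). On Dataset 2, for every depth $L\ge2$, all widths and almost every initialization, no RGM converges to any KKT direction at a rate $o(1/t)$.

## 7 Concluding Remark

The rate available to norm rescaling depends on whether the gradient can align with the weights. At smooth maximizers it can, at a logarithmic cost per long step. At ReLU kinks it cannot, and averaging gradients across the kink is what restores fast convergence.

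Our upper bounds are local and assume regularity, which we verified only for the families in Proposition 5.3. At depth greater than two, our ReLU lower bound concerns the direction along a subsequence. A finite-horizon margin bound at those depths remains open. So does the behavior of Algorithm 1 in practice, which we have not tested.

# Appendix

## A Proofs in Section 4

**Proof of Lemma 4.1.** Write $\alpha g=h\,\mathsf N(w)+\alpha g^\perp$. Since $\|g\|\le1$, we have $|h|\le\alpha$. The terms linear in $\alpha$ cancel when (2) is squared, so
$$\|w^+\|^2-(a^+)^2=(\|w\|^2-a^2)(1-h^2)+a^2\alpha^2\|g^\perp\|^2.$$
As $|a|\le\|w\|$, we have $\|w^+-w\|\le\alpha\|w\|$. Hence $w^+\ne0$, $\varphi\le\pi/6$ and $\|w^+\|\le(1+\alpha)\|w\|$.

Moreover, $\sin\varphi=|a|\alpha\|g^\perp\|/\|w^+\|$. Dividing the identity by $\|w^+\|^2$ gives
$$b^+\ge\frac{1-\alpha}{1+\alpha}\,b+\sin^2\varphi\ge e^{-3\alpha}b+\sin^2\varphi.$$
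If $b\le3/4$, then $|a|\ge\|w\|/2\ge\|w^+\|/3$, which proves the last claim. ∎

## B Proofs in Section 5

### B.1 Proof of Proposition 5.3

We use the following criterion for (R2). Suppose that on the sphere near $u^\star$, a positive multiple of $\gamma$ equals $\Psi-\Theta$. Suppose $\Psi$ is smooth and maximal at $u^\star$, $\Theta=0$ on $M$, and $\Theta\ge c\operatorname{dist}(\cdot,M)$. Then (R2) holds, because $|\Psi(u)-\Psi(\pi(u))|=o(\operatorname{dist}(u,M))$ as $u\to u^\star$.

**Part 1.** Let $w^\circ$ be the unit linear max-margin vector, with margin $\gamma^\circ$ and support set $I$. By assumption,
$$\gamma^\circ w^\circ=\sum_{i\in I}\lambda_iy_ix_i,\qquad\lambda_i>0,\qquad\sum_{i\in I}\lambda_i=1.$$
Thus $\gamma=\Psi-\Theta$, where $\Psi=\gamma^\circ W_L\cdots W_1w^\circ$ and $\Theta=\sum_I\lambda_i(q_i-\gamma)\ge0$.

When $\Psi>0$, define unit vectors by $f_0=w^\circ$ and $W_\ell f_{\ell-1}=s_\ell f_\ell$ with $s_\ell>0$. Write $W_\ell=s_\ell f_\ell f_{\ell-1}^\top+H_\ell$. Then
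$$\sum_\ell(s_\ell^2+\|H_\ell\|^2)=1,\qquad\Psi=\gamma^\circ\prod_\ell s_\ell.$$
By the AM–GM inequality, $\Psi$ is maximal exactly at the points $W_\ell=L^{-1/2}f_\ell f_{\ell-1}^\top$. There $\Theta=0$, so these are the global maximizers of $\gamma$. Near them,
$$\gamma^\star-\Psi\ge c\sum_\ell\big(\|H_\ell\|^2+(s_\ell-L^{-1/2})^2\big).$$

Let $M$ be the set of nearby unit vectors at which the $q_i$, $i\in I$, are equal. The product map $\theta\mapsto W_L\cdots W_1$ is a submersion at $u^\star$, as one sees by varying $W_1$. Hence $M$ is the spherical section of a smooth cone, and
$$\Theta\ge c\,(\max_Iq_i-\min_Iq_i)\ge c\operatorname{dist}(\cdot,M).$$
This gives (R1) and (R2). The bound on $\gamma^\star-\Psi$ gives (R3). Each $q_i$ has a single piece, so $u^\star$ is smooth.

**Part 2.** Suppose $u^\star$ is not kinked. By Euler's identity, the combination of gradients parallel to $u^\star$ is a positive multiple of it. So $u^\star=\lambda_1\nabla\tilde q_1+\lambda_2\nabla\tilde q_2$, with $\lambda_i\ge0$ and admissible gates.

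Let $h_i^\ell$ be the output of layer $\ell$ on $x_i$, with $h_i^0=x_i$. These vectors are nonzero because the margin is positive. Neuron $j$ of hidden layer $\ell$ has incoming weights
$$w_j^\ell=c_{1j}^\ell h_1^{\ell-1}+c_{2j}^\ell h_2^{\ell-1},$$
where backpropagation gives
$$c_{ij}^{L-1}=s_{ij}^{L-1}\lambda_iy_ia_j,\qquad c_{ik}^\ell=s_{ik}^\ell\sum_jc_{ij}^{\ell+1}(w_j^{\ell+1})_k.$$
In particular, $c_{ij}^\ell\ne0$ implies $\langle w_j^\ell,h_i^{\ell-1}\rangle\ge0$.

Let $\ell\le L-1$ be the largest index with $\langle h_1^{\ell-1},h_2^{\ell-1}\rangle>0$. It exists because $\langle x_1,x_2\rangle>0$.

*Case $\ell=L-1$.* Write $h_i=h_i^{L-2}$ and $g=\lambda_1h_1-\lambda_2h_2$. Since $q_1>0$, some neuron has $a_j>0$ and $\langle w_j,h_1\rangle>0$. Its gate on sample 2 is open. Otherwise $w_j$ would be a positive multiple of $h_1$, and its preactivation on $h_2$ would be positive.

Thus $w_j=a_jg$, which gives $\langle g,h_2\rangle\ge0$. The symmetric argument, starting from $q_2>0$, gives $\langle g,h_2\rangle<0$. This is a contradiction.

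*Case $\ell<L-1$.* Now $h_1^\ell$ and $h_2^\ell$ are nonnegative and orthogonal, so their supports are disjoint. We claim that $c_{1j}^{\ell+1}c_{2j}^{\ell+1}=0$ for all $j$. Otherwise both coefficients are positive, since the preactivations are $c_{ij}^{\ell+1}\|h_i^\ell\|^2$. If $\ell+1=L-1$, this contradicts $y_1y_2=-1$. If $\ell+1<L-1$, it gives $\langle h_1^{\ell+1},h_2^{\ell+1}\rangle>0$, contradicting the choice of $\ell$.

Take $k$ in the support of $h_1^\ell$. Then $(w_j^{\ell+1})_k=c_{1j}^{\ell+1}(h_1^\ell)_k$, so the claim gives $c_{2k}^\ell=0$. Hence $w_k^\ell$ is a positive multiple of $h_1^{\ell-1}$, and $(h_2^\ell)_k>0$. This contradicts the disjointness of the supports.

**Part 3.** Suppose $g_j=\kappa_jw_j^\star/a_j^\star$ for all nonzero neurons. Linear independence gives
$$p_is_{ij}=\kappa_j\lambda_i\bar s_{ij}.$$
Since the margin is positive, each sample $i$ has a nonzero neuron $j(i)$ with positive preactivation. Therefore $p_i=\kappa_{j(i)}\lambda_i$, and some $\kappa_j$ is positive.

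Choose $j$ with the smallest positive $\kappa_j$, and $k$ as in the hypothesis. Then $s_{kj}=1$, and $\kappa_{j(k)}=\kappa_j\bar s_{kj}\in(0,\kappa_j)$. This is a contradiction.

**Part 4.** Let $P$ and $N$ be the two classes. We have $\Pr(|\langle x_i,x_k\rangle|>s)\le2e^{-ds^2/2}$ for $i\ne k$. So with probability at least $1-1/n$, all these inner products are at most $1/(20n)$ in absolute value. We work on this event, on which the inputs are linearly independent.

*Step I. Two prototypes.* Let $v_+$ have minimal norm subject to $\langle v,x_i\rangle\ge1$ on $P$ and $\langle v,x_k\rangle\le0$ on $N$. Its optimality conditions give
$$v_+=\sum_Pc_ix_i-\sum_Nm_kx_k,\qquad c_i,m_k\ge0,$$
with complementary slackness.

If $H$ is the largest coefficient, its tight constraint gives $H\le1+H/20$. Hence $H/20\le1/19$, and the constraints imply
$$\tfrac{18}{19}\le c_i\le\tfrac{20}{19},\qquad m_k\le\tfrac1{19},\qquad\|v_+\|^2=\sum_Pc_i.$$
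Define $v_-=\sum_Nc_kx_k-\sum_Pm_ix_i$ by exchanging the classes. The same bounds hold.

Put $\lambda_i=c_i/\|v_+\|$ on $P$ and $\lambda_k=c_k/\|v_-\|$ on $N$. Put $\bar s_k=m_k/(\lambda_k\|v_+\|)$ on $N$, and define $\bar s_i$ symmetrically on $P$. All these numbers $\bar s$ lie in $[0,1)$.

If $m_k=0$ for all $k\in N$, then $v_+$ is the minimal-norm solution of the constraints on $P$ alone. That vector is independent of the negative samples, and satisfies all their constraints with probability $2^{-n/2}$. We exclude this event and its counterpart for $v_-$.

Similarly, if $m_k=0$, then $v_+$ solves the problem without $x_k$. So almost surely, $\langle v_+,x_k\rangle=0$ only when $m_k>0$. The same holds for $v_-$.

*Step II. The global maximizers.* Let $D(w)=\sum_i\lambda_iy_i\sigma(\langle w,x_i\rangle)$. Since $\sigma(z)\ge\bar s_kz$,
$$\|v_+\|\,D(w)\le\max_{A\subseteq P}\Big\langle w,\ \sum_Ac_ix_i-\sum_Nm_kx_k\Big\rangle.$$
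Adding an index $i$ to $A$ raises the squared norm of the second vector by at least $c_i(c_i-2/19)>0$. Thus $D(w)\le\|w\|$, with equality only on the ray of $v_+$. Likewise $-D(w)\le\|w\|$, with equality only on the ray of $v_-$.

Let $\Lambda=\sum_i\lambda_i=\|v_+\|+\|v_-\|$. On the sphere,
$$\Lambda\gamma\le\sum_i\lambda_iq_i=\sum_ja_jD(w_j)\le\sum_j|a_j|\|w_j\|\le\tfrac12.$$
Equality is attained by two balanced neurons along $v_\pm$ with $a\|w\|=\pm\|v_\pm\|/(2\Lambda)$. Hence, at any global maximizer, each nonzero neuron satisfies $w_j=|a_j|\mathsf N(v_\pm)$, where $\pm$ is the sign of $a_j$. Part 3 applies, so the maximizer is pinned.

*Step III. Regularity.* Suppose no neuron of $u^\star$ vanishes. Assign each neuron to the class given by the sign of $a_j^\star$, and let $v_j$ be its unit prototype. Call $(j,k)$ a *kink pair* if $k$ is in the opposite class and $m_k>0$. By Step I, these are exactly the zero preactivations.

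Let $z_{jk}=\langle w_j,x_k\rangle$, and let $\bar q_i=\sum_j|a_j|z_{ji}$, summed over the neurons of the class of $i$. Define $M$ near $u^\star$ on the sphere by requiring that $z_{jk}=0$ on kink pairs and that all $\bar q_i$ are equal. Independence of the inputs makes these equations independent. So $M$ is a manifold, and (R1) holds.

Near $u^\star$ we have $\Lambda\gamma=\Psi-\Theta$, where
$$\Psi=\sum_j|a_j|\langle w_j,v_j\rangle,\qquad\Theta=\sum_{\text{kink pairs}}\lambda_k|a_j|\big(\sigma(z_{jk})-\bar s_kz_{jk}\big)+\sum_i\lambda_i(q_i-\gamma).$$
Since $0<\bar s_k<1$ on kink pairs,
$$\Theta\ge c\Big(\sum_{\text{kink pairs}}|z_{jk}|+\max_i\bar q_i-\min_i\bar q_i\Big)\ge c\operatorname{dist}(\cdot,M).$$
This gives (R2).

Locally, $\Psi$ is a quadratic form with top eigenspace $\mathcal E=\{w_j=\operatorname{sign}(a_j^\star)a_jv_j\text{ for all }j\}$. So $\frac12-\Psi\ge c\operatorname{dist}(\cdot,\mathcal E)^2$ on the sphere.

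Project $y\in M$ onto $\mathcal E$. There the $q_i$ take one value per class, and the two values differ by $O(\operatorname{dist}(y,\mathcal E))$. Rescaling the two groups of neurons by factors $1+O(\operatorname{dist}(y,\mathcal E))$ equalizes these values and restores the unit norm. The result lies in $M^\star$, which proves (R3). ∎

### B.2 Proof of Theorem 5.4

*Step I. Ascent on $M$.* For a $C^2$ function on a Riemannian manifold, quadratic growth at a local optimum implies the local Polyak–Łojasiewicz inequality (Rebjock and Boumal, 2024). Together with smoothness, (R3) therefore gives
$$cE\le\|\nabla_M\gamma(y)\|\le CE.$$
In particular, $E$ is Lipschitz on an ambient neighborhood of $u^\star$. The smooth function $\gamma\circ\pi$ has gradient $\nabla_M\gamma(y)$ at $y\in M$. The usual ascent inequality gives, for all small $\bar\alpha>0$,
$$E\big(y+\bar\alpha\nabla_M\gamma(y)\big)\le(1-c\bar\alpha)E(y).\tag{5}$$

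*Step II. The two components of $V$.* Near $u^\star$, the non-support samples have total weight at most $ne^{-c\beta}\le C/\beta$. By (R1), each selected piece of a support sample equals $\gamma$ on $M$.

Let $P_y$ be the projector onto $T_yM$. Both $y$ and $u-y$ are orthogonal to $T_yM$, so $P_yu=0$. Hence
$$P_yV=P_yG=\nabla_M\gamma(y)+O(r+1/\beta).\tag{6}$$

For a support sample, Taylor's formula for the selected piece gives
$$\langle\nabla q_i(u),y-u\rangle=\gamma(y)-q_i(u)+O(r^2).$$
Also $p_i\,(q_i(u)-\gamma(u))\le1/\beta$, because $ze^{-\beta z}\le1/\beta$. Finally, $\langle u,y-u\rangle=-r^2/2$. With (R2), on a small enough neighborhood,
$$\langle V,y-u\rangle\ge\mu r/2-C/\beta.\tag{7}$$

*Step III. One step.* By Euler's identity, $0<\langle G,u\rangle\le C$. So for small $\alpha$, we have $u^+=\mathsf N(u+\alpha'V)$ with $\alpha'\in[\alpha/4,\alpha]$. Thus
$$u^+=u+\alpha'V+O(\alpha^2\|V\|^2).$$
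Since $D\pi(u)=P_y+O(r)$, equation (6) gives the first bound in (3). The second follows from (5) and the Lipschitz property of $E$.

Because $\|u+\alpha'V\|\ge1$, normalization is projection onto the unit ball, which is nonexpansive. If $\beta=1/\alpha$, then (7) gives
$$(r^+)^2\le\|u+\alpha'V-y\|^2\le r^2-c_1\alpha r+C_1\alpha^2.$$
Take $K\ge\max\{1,\,2C_1/c_1,\,\sqrt{2C_1}\}$.

For $r\le K\alpha$, the right side is convex in $r$, so it is at most $K^2\alpha^2\max\{1/2,\,1-c_1/(2K)\}$. For $r>K\alpha$, it is at most $r^2-c_1\alpha r/2$, so $r^+\le r-c_1\alpha/4$. This proves (4). ∎

## C Proofs in Section 6

We write $O_\tau$ for bounds whose constants may depend on $\tau$. Take $\tau\le c$. By (3) and (4), if $\mathrm{Cool}(s,s')$ starts with $r\le Ks$, then:

- $r\le K\alpha_j$ before step $j$, and $r\le Ks'$ at the end;
- $E$ increases by at most $C\sum_j\alpha_j^2=O_\tau(s^2)$;
- the iterates travel a total distance $O_\tau(s)$.

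### C.1 Proof of Theorem 6.1

Let $U$ have radius $\rho$. While $r_t>K\alpha_t$, (4) gives $r_{t+1}\le r_t-c\alpha_t$. Since $\sum_t\alpha_t=\infty$, this stage ends at a finite time $t_1$. Its steps sum to $O(\rho)$, so the iterates move by $O(\rho)$.

We have $\alpha_{t+1}\ge(1-\tau\alpha_t)\alpha_t$. Hence $r_t\le K\alpha_t$ for all $t\ge t_1$, and (3) gives
$$E_{t+1}\le(1-c\alpha_t)E_t+C\alpha_t^2,\qquad\|y_{t+1}-y_t\|\le C\alpha_t(E_t+\alpha_t).$$
Summing the first inequality yields $c\sum\alpha_tE_t\le E_{t_1}+C\sum\alpha_t^2$. The path of $y_t$ therefore has length $O(\rho+\epsilon_0/\tau)$. For small $\rho$ and $\epsilon_0$, induction shows that the iterates never leave the neighborhood of Theorem 5.4.

Let $\tau\le c/2$ and $H=\max\{E_{t_1}/\alpha_{t_1},\,2C/c\}$. If $E_t\le H\alpha_t$, then
$$E_{t+1}\le H\alpha_t(1-c\alpha_t/2)\le H\alpha_{t+1}.$$
So $E_t=O(1/t)$. The path of $y_s$ after time $t$ has length $O(\sum_{s\ge t}\alpha_s^2)=O(1/t)$. As $r_t=O(1/t)$, the first claim follows.

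After the final cooling, $E=O(1/T)$ and $r=O(1/T^2)$. The margin gap is at most $E^2+Cr=O(1/T^2)$. ∎

### C.2 Proof of Theorem 6.2

We prove by induction that cycle $k$ starts with
$$E\le\epsilon_k,\qquad r\le\epsilon_k^{3/4}.\tag{8}$$
For $k=0$, this follows from Theorem 6.1. Write $\epsilon=\epsilon_k$. It suffices to show that the cycle ends with
$$E\le(1-c\tau)\epsilon+O_\tau(\epsilon^{3/2}),\qquad r=O_\tau(\epsilon).\tag{9}$$
Indeed, (9) implies (8) for $k+1$ when $\tau\le c/2$ and $\epsilon_0$ is small.

In both options, the first cooling leaves $E\le\epsilon+O_\tau(\epsilon^{3/2})$. Let $y$ be the projection of the resulting point, so that $\|\nabla_M\gamma(y)\|\le C\epsilon$.

**Option I.** Let $\beta=\epsilon^{-2}$. Let $\mathcal N$ be the orthogonal complement of $T_yM$ in the tangent space of the sphere at $y$. By (R1) and Euler's identity, each support sample satisfies
$$\nabla q_i(y)=L\gamma(y)y+\nabla_M\gamma(y)+n_i,\qquad n_i\in\mathcal N.$$
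Differentiating (R2) along $\mathsf N(y+s\zeta)$ at $s=0^+$ gives $\min_i\langle n_i,\zeta\rangle\le-\mu\|\zeta\|$ for $\zeta\in\mathcal N$.

On $\mathcal N$, define $\psi(\zeta)=\log\sum_ie^{-\langle n_i,\zeta\rangle}$, summing over the support samples. Then $\psi(\zeta)\ge\mu\|\zeta\|$, so $\psi$ has a minimizer $\zeta^\star$ of norm at most $(\log n)/\mu$.

The Hessian of $\psi$ is the covariance of the $n_i$ under the softmax weights. On any fixed ball these weights are bounded below. In each unit direction of $\mathcal N$, the $n_i$ have range at least $2\mu$. Hence $cI\preceq\nabla^2\psi\preceq CI$ on the ball of radius $K+1+(\log n)/\mu$ about $\zeta^\star$, uniformly in $y$, $\tau$ and $\epsilon$.

During the second stage, write the iterate as $y+z/\beta$, and let $\zeta$ be the projection of $z$ onto $\mathcal N$. Initially $\|z\|\le K$. Each step changes $z$ by $O(\tau)$, so $\|z\|=O_\tau(\log(1/\epsilon))$ throughout. For support samples,
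$$\beta q_i(y+z/\beta)=(\text{a term independent of }i)+\langle n_i,\zeta\rangle+O(\|z\|^2/\beta).$$
It follows that
$$V=-\nabla\psi(\zeta)+O_\tau(\epsilon),\qquad\zeta^+=\zeta-\tau'\nabla\psi(\zeta)+O_\tau(\epsilon),\qquad\tau'\in[\tau/4,\tau].$$
For small $\tau$, we obtain
$$\|\zeta^+-\zeta^\star\|\le(1-c\tau)\|\zeta-\zeta^\star\|+O_\tau(\epsilon).$$
So $\zeta$ stays in the ball above. After $\lceil\tau^{-2}\log(1/\epsilon)\rceil$ steps, $\|\zeta-\zeta^\star\|=O_\tau(\epsilon)$, and hence $\|V\|=O_\tau(\epsilon)$.

The second stage moves the iterate by $O_\tau(\epsilon^2\log(1/\epsilon))$. This also bounds $r$ and the change in $E$. The long step therefore has $\Delta=O_\tau(\epsilon^{3/2})$ and length $O_\tau(\epsilon)$. Now (3) gives (9).

**Option II.** Both $u$ and $u'$ lie within $K\epsilon^4$ of $M$. During the second cooling, the projections stay within $O_\tau(\epsilon^2)$ of $y$. Summing (3) over that cooling gives
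$$u'-u=\Big(\sum_j\alpha_j'\Big)\nabla_M\gamma(y)+O_\tau(\epsilon^4),\qquad\frac{\epsilon^2}{8\tau}\le\sum_j\alpha_j'\le\frac{\epsilon^2}{\tau}.$$
The extrapolated point is therefore
$$y+\bar\alpha\nabla_M\gamma(y)+O_\tau(\epsilon^2),\qquad\bar\alpha\in[\tau/8,\tau].$$
Normalization changes it by $O_\tau(\epsilon^2)$, since $\nabla_M\gamma(y)\perp y$. Inequality (5) gives (9).

**Conclusion.** Cycle $k$ travels a distance $O_\tau(\epsilon_k^{3/4})$. For small $\epsilon_0$, all iterates thus remain in the neighborhood of Theorem 5.4. They converge to a point $u_\infty$ with $r=E=0$.

Every iterate of cycle $k$ is within $O_\tau(\epsilon_k^{3/4})=e^{-\Omega(k)}$ of $u_\infty$. The first $k$ cycles take $O(k^2)$ steps. This proves the directional rate. The margin rate follows because $\gamma$ is Lipschitz. ∎

### C.3 Proof of Theorem 6.3

We use the unnormalized parameters $(w,a)$, with coordinates $w_1,w_2,w_3$. The softmax weights factorize over the last two coordinates, so
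$$g=\tfrac12\Big(1,\ \tanh\frac{\log2-aw_2}{2},\ -\tanh\frac{aw_3}{2}\Big).$$

*Step I. The execution.* Before rescaling,
$$w_3^+=(1-\alpha k)w_3,\qquad k=\frac{a\tanh(aw_3/2)}{2w_3}\ge0.$$
When $\tilde\alpha$ is requested, execute whichever $\alpha\in\{\tilde\alpha,(1-\delta)\tilde\alpha\}$ makes $|1-\alpha k|$ larger.

Put $X=1-(1-\delta)\tilde\alpha k$ and $Y=1-\tilde\alpha k$. Then $X-Y=\delta\tilde\alpha k$ and $X-(1-\delta)Y=\delta$. So $|1-\alpha k|\ge\frac\delta2\max\{1,\alpha k\}$.

Since $\|w^+\|\le\frac32\|w\|$, the scale-invariant ratio $\nu=|w_3|/\|w\|$ satisfies
$$\nu_{t+1}\ge\frac\delta3\max\{1,\alpha_tk_t\}\,\nu_t.\tag{10}$$

*Step II. Many long steps are needed.* Let $\epsilon=\operatorname{dist}(u_T,\{\pm u^\star\})$, which is positive by (10), and let $\Lambda=\log(1/\epsilon)$. We may assume $\Lambda\ge C_0\sqrt T$ for a large constant $C_0$ depending on $u_0$. Then $T^{100}\epsilon$ is smaller than any constant needed below.

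Let $t_1$ be the smallest index with $\sum_{t=t_1}^{T-1}\alpha_t\le\Lambda/6$. Since $b_T\le C\epsilon$, Lemma 4.1 gives, for $t_1\le t<T$,
$$b_t\le C\epsilon^{1/2},\qquad\varphi_t\le C\epsilon^{1/4}.$$
Throughout this window, $w$ is thus within angle $CT\epsilon^{1/4}\le\epsilon^{1/5}$ of the line $\mathbb Re_1$.

Since $\nu_0>0$ is fixed, $t_1>0$. So the steps in the window sum to at least $\Lambda/6-1/2$. Those smaller than $1/T$ contribute at most $1$. Hence at least $\Lambda/3-3\ge\Lambda/4$ steps in the window have $\alpha_t\ge1/T$.

*Step III. Each long step is unstable.* At such a step, Lemma 4.1 gives $\|g^\perp\|\le3T\sin\varphi_t\le\epsilon^{1/5}$. Therefore $|g_2|,|g_3|\le2\epsilon^{1/5}$. The formula for $g$ then forces $aw_2\ge1/2$ and $|aw_3|\le1$.

As $|w_2|\le\epsilon^{1/5}\|w\|\le2\epsilon^{1/5}|a|$, we get $a^2\ge\epsilon^{-1/5}/4$. Also $k_t\ge a^2/5$ when $|aw_3|\le1$. Hence
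$$\alpha_tk_t\ge\frac{\epsilon^{-1/5}}{20T}\ge\epsilon^{-1/6}.$$
Multiplying (10) over all steps yields
$$1\ge\nu_T\ge\nu_0(\delta/3)^Te^{\Lambda^2/24}.$$
Thus $\Lambda\le C\sqrt{T\log(3/\delta)}$.

Finally, the two maximizers are regular by Proposition 5.3(1). With compactness of the sphere, this gives $\gamma^\star-\gamma(u_T)\ge c\epsilon^2$. ∎

### C.4 Proof of Theorem 6.4

By Lemma 4.1, all imbalances remain positive. For a unit parameter vector, let
$$B(u)=\sum_j(\|w_j\|^2-a_j^2).$$
Along the trajectory, $B(u_t)=\sum_j\|w_j\|^2b_j$ is a sum of positive terms.

*Step I. Near a pinned direction, every step rotates a neuron.* Fix $u^\star\in S$, and let $J$ be its set of nonzero neurons. The simplex is compact and there are finitely many gate patterns. So there are $\kappa,\vartheta>0$ such that
$$\sum_{j\in J}\|g_j^\perp\|\ge\kappa\tag{11}$$
for every $p$, whenever each $w_j$, $j\in J$, is within angle $\vartheta$ of $w_j^\star$.

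Put $A=3\vartheta/(2\kappa)$. Choose an open neighborhood $U(u^\star)$ in which, for all $j\in J$,
$$\angle(w_j,w_j^\star)\le\vartheta/2,\qquad\|w_j\|\ge\|w_j^\star\|/2,\qquad b_j\le\tfrac34e^{-3(A+1)}.$$

*Step II. Following the trajectory backward.* Suppose $u_T\in U(u^\star)$. Let $\omega_t=\sum_{j\in J}\varphi_{j,t}$. Let $t_1\in[0,T]$ be the smallest index with $\sum_{t=t_1}^{T-1}\omega_t\le\vartheta/2$. Then (11) applies at all times $t_1\le t<T$.

We claim that, for $t_1\le t\le T$,
$$\sum_{s=t}^{T-1}\alpha_s\le\frac3\kappa\sum_{s=t}^{T-1}\omega_s\le A.$$
This is trivial for $t=T$. If it holds for $t+1$, Lemma 4.1 gives $b_{j,t}\le e^{3(A+1/2)}b_{j,T}\le3/4$ for $j\in J$. The last part of that lemma and (11) then give $\omega_t\ge\kappa\alpha_t/3$. This proves the claim for $t$.

If $t_1=0$, then $b_{j,T}\ge e^{-3A}b_{j,0}$ for each $j\in J$. Otherwise $\sum_{t=t_1-1}^{T-1}\omega_t>\vartheta/2$. Lemma 4.1, the bound $\sin\varphi\ge\varphi/2$ and the Cauchy–Schwarz inequality give
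$$\sum_{j\in J}b_{j,T}\ge e^{-3A}\sum_{t=t_1-1}^{T-1}\sum_{j\in J}\sin^2\varphi_{j,t}\ge\frac{e^{-3A}\vartheta^2}{16|J|\,T}.$$
In both cases, $B(u_T)\ge c/T$, with $c$ independent of the method and of $T$.

*Step III. The final bounds.* Cover $S$ by finitely many neighborhoods $U(u^\star)$. Outside their union, the distance to $S$ is bounded below. So is the margin gap, when $S$ is the set of global maximizers.

Inside the union, $B(u_T)\ge c/T$. The function $B$ vanishes on $S$ and is $2$-Lipschitz on the sphere. Hence $\operatorname{dist}(u_T,S)\ge c/(2T)$.

Multiplying the two layers $W$ and $a$ by reciprocal positive factors preserves the outputs. The infimum of the resulting squared norm is $2\|W\|\|a\|=\sqrt{1-B^2}$. Therefore
$$\gamma(u_T)\le\gamma^\star\sqrt{1-B(u_T)^2}\le\gamma^\star-\frac{\gamma^\star c^2}{2T^2}.\qquad∎$$

### C.5 Proof of Theorem 6.5

Let $e_t=\|u_t-u^\star\|$. The vectors in the definition of a kinked direction form a compact set disjoint from $\mathbb Ru^\star$. So there is $\kappa>0$ such that
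$$\operatorname{dist}(G_t,\mathbb Ru_{t+1})\ge\kappa\|G_t\|$$
whenever $e_t$ and $e_{t+1}$ are small.

Suppose that $e_t\le\kappa/(4t)$ for all large $t$. Since $u_t+\alpha_tG_t\in\mathbb Ru_{t+1}$,
$$\kappa\alpha_t\|G_t\|\le\operatorname{dist}(u_t,\mathbb Ru_{t+1})\le e_t+e_{t+1}\le\frac{\kappa}{2t}.$$

Let $o_t=\|W_1v\|$, evaluated at $u_t$. The first-layer block of $G_t$ annihilates $v$. Hence $o_t>0$ for all $t$, and for large $t$,
$$o_{t+1}=\frac{o_t}{\|u_t+\alpha_tG_t\|}\ge\frac{o_t}{1+1/(2t)}.$$
Thus $o_t\ge ct^{-1/2}$. But $W_1^\star v=0$ gives $o_t\le e_t=O(1/t)$, a contradiction. Therefore $\limsup_t te_t\ge\kappa/4$. ∎
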